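# Learning the Causal Graph of Binary Markov Time Series with One Weak Stimulus

Claude

*Autonomous unpublished manuscript*

*Abstract*—Learning the causal graph of a synchronous Markov time series faces two obstacles. Rules such as parity appear to force a search over all sets of $d$ parents, and unrecorded processes can imitate or conceal edges. We show that for binary processes both can be overcome by one random scalar stimulus, of arbitrarily small fixed amplitude, that acts on all processes at once. The response curves are unknown, but are assumed to be analytic and to saturate exponentially at doses that are never applied.

For bounded in-degree and edge strength bounded below, a greedy algorithm then recovers the graph on $p$ processes from one trajectory of length $O(\log p)$ in time $O(p^2\log p)$. Each rule must be noisy Boolean, or unate, or have parents whose sensitivities to the stimulus have separated subset sums. No mixing, correlation decay or faithfulness is assumed. If the responses are nondegenerate and strictly monotone, and a constant fraction of the processes have at most two parents, the stimulus need not be recorded. When it is recorded, each edge can be decided from its two endpoints, however many processes are hidden. This holds for Ising-type rules, and for arbitrary rules under exponential responses with separated subset sums. Lower bounds show that the subset-sum condition cannot be dropped. For arbitrary rules our constants are doubly exponential in $d$, which is unavoidable when processes are hidden.

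## I. INTRODUCTION

This paper is about recovering the directed graph behind $p$ interacting binary time series. At every step, each process is redrawn from a law that depends on the previous values of at most $d$ *parents*. We see one trajectory and want to name the parents of each process.

The question arises for epidemics, gene regulation and neural recordings. Chatterjee, Rawat, Vishwanath and Sanghavi [1] proposed a greedy algorithm for it, whose running time $O(p^4)$ has an exponent independent of $d$. Their guarantee requires parents to be informative one at a time. It also requires a condition on lagged ancestors, a form of correlation decay, and a sample size proportional to the mixing time.

Some restriction is needed. If one process is a noisy parity of $d$ fair coins, finding its parents is the sparse noisy parity problem, which is believed to take time $p^{\Omega(d)}$. If some processes are not recorded, the edges among the others may not be identifiable at all.

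We ask how little outside variation removes these obstacles. We add one random scalar input, such as a drug dose, the weather or a diffuse light. It targets no particular process, it may be arbitrarily weak, and its effect is unknown. We assume that every response is an analytic function of the dose and saturates exponentially, at a rate called the *sensitivity* of the process. With bounded in-degree and a minimum edge strength, we prove three results.

- **Tractability.** Greedy selection finds the parents in time $O(p^2\log p)$ and, with high probability, never picks a wrong node. This covers all noisy Boolean rules and all unate rules. It covers arbitrary rules when the parents' sensitivities have separated subset sums.
- **An unrecorded stimulus also helps.** The same networks are learnable in time $O(p^2\log^2p)$ without seeing the stimulus, if the responses are nondegenerate and strictly monotone and a constant fraction of the processes have at most two parents. Here a latent common cause makes learning easier.
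- **Hidden processes.** With the stimulus recorded, two processes alone reveal whether one is a direct cause of the other. This holds for Ising-type rules, and for arbitrary rules when the responses are exponential and the subset sums are separated.

The main idea is to reweight the data so that they simulate a very strong stimulus applied for one step. Almost every process is then at rest. A non-parent changes the probability of a rare pattern of active parents only by a bounded factor. A parent that belongs to the pattern changes it by a large factor. The reweighting costs large constants, so these results describe the dependence on $p$ and are not yet practical procedures.

Section I-A reviews earlier work. Sections II and III give the model and basic tools, and Section IV describes the algorithms. Section V states the results, including lower bounds, and Section VI gives examples. Sections VII–X contain the proofs.

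### A. Related Work

Quinn, Kiyavash and Coleman [2] recover causal graphs from directed information, and show by a parity example that statistics of few processes can fail. Sun, Taylor and Bollt [3] analyze greedy selection under a faithfulness-type condition. The best known algorithms for sparse noisy parity have an exponent linear in $d$ [4].

Following Bresler, Gamarnik and Shah [5], Gaitonde, Moitra and Mossel [6], [7] learn Markov random fields from single-site dynamics in nearly quadratic time. The method of [6] avoids the parity barrier and tolerates unobserved sites. Cornacchia, Mikulincer and Mossel [8] exploit lazy random walks to learn juntas. These methods use the fact that few variables move at once. In our setting all processes may be redrawn at every step.

The closest precedent for our first result is due to Arpe and Mossel [9], who learn Boolean juntas from several product distributions with different biases. Independent perturbations of each coordinate are used in [10], [11]. Those works take independent samples from a specified kind of input law. Our inputs are produced by the unknown network itself, with arbitrary feedback, and one scalar perturbs them all.

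Latent processes in linear time series are treated under structural conditions in [12], [13]. Targeted experiments [14] and interventions with unknown targets [15] are established tools of causal discovery.

We borrow several techniques. Sending an instrument to an extreme value is known in econometrics as identification at infinity [16]. Extrapolation in a noise parameter, controlled by complex analysis, appears in population recovery [17]. Our pair test uses Prony's method as in sparse polynomial interpolation [18], and its form as a span condition resembles the proxy test of [19]. To our knowledge, the guarantees below are new.

## II. PROBLEM SETTING

Let $X^t\in\{0,1\}^{\mathcal V}$ for $t=0,\dots,n$, with $\mathcal V$ finite and $X^0$ arbitrary. At step $t$, a dose $S^t$ is drawn uniformly from $[0,h)$, independently of the past. The amplitude $h\in(0,1]$ is fixed. Given the past and $S^t=s$, the coordinates of $X^t$ are independent, with

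$$\mathbb P(X_v^t=1\mid \text{past},\,S^t=s)=\rho_v\big(s;X^{t-1}_{\mathrm{pa}(v)}\big).\tag{1}$$

For a fixed dose this is the binary case of the kernel in [1], with self-dependence counted as an ordinary edge. Cycles are allowed and out-degrees are unrestricted.

The *rule* of node $i$ is $f_i(x)=\mathbb E\,\rho_i(S^t;x)$. Thus $X_i^{t+1}$ has mean $f_i(X^t_{\mathrm{pa}(i)})$ given everything up to time $t$. The *strength* of an edge $j\to i$ is the maximum of $|f_i(x)-f_i(x')|$ over inputs that differ only at $j$.

Two standard responses serve as examples:

$$\text{logistic: }\ \rho_v(s;x)=\frac1{1+e^{w_vs-\theta_v(x)}},\qquad \text{single-hit: }\ \rho_v(s;x)=b_v(x)\,e^{-w_vs}.$$

The first adds an external field, and is of *Ising type* when $\theta_v$ is affine. In the second, the stimulus resets process $v$ to $0$ with probability $1-e^{-w_vs}$.

We write $p$ for the number of recorded processes. The learner knows $h$ and the constants of Section V-A, but not the functions $\rho_v$ or the numbers $w_v$. Running times count arithmetic operations.

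## III. PRELIMINARIES

For a set $M$ of nodes, let $\mathbf 1_M$ be its indicator vector, and put $w(M)=\sum_{k\in M}w_k$ and $x^M=\prod_{k\in M}x_k$.

Fix a target $i$ and take $n$ even. Each odd $t<n$ gives a tuple

$$(X^-,S,X,Y)=(X^{t-1},S^t,X^t,X_i^{t+1}).$$

Let $\langle F\rangle$ be the average of a function $F$ over these tuples, and let $\mu$ be the empirical distribution of $X^-$. Write $\bar{\mathbb E}$ for expectation when $X^-$ is drawn from $\mu$ and the rest of the tuple follows (1).

The difference $\langle F\rangle-\bar{\mathbb E}F$ is an average of $n/2$ martingale differences. For any fixed $F$ with $|F|\le H$, the Azuma–Hoeffding inequality gives

$$\mathbb P\big(|\langle F\rangle-\bar{\mathbb E}F|>\eta\big)\le 2\exp\big(-n\eta^2/(4H^2)\big).\tag{2}$$

All our structural arguments hold for every $\mu$. This is why no mixing assumption is needed.

We also use an elementary bound. If $0\le a\le b$, $b\ge b_0>0$, and $\hat a,\hat b$ are within $\eta\le b_0/2$ of $a,b$, then

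$$|\hat a/\hat b-a/b|\le 4\eta/b_0.\tag{3}$$

The responses will be assumed to extend beyond $[0,h)$. For a large *virtual dose* $z$, define a law $Q_z$ as follows. Draw $X^-\sim\mu$, draw $X$ by (1) with $s=z$, and draw $Y\in\{0,1\}$ with mean $f_i(X_{\mathrm{pa}(i)})$. For $j\notin K$ and $y\in\{0,1\}^K$, the *score* of $j$ is

$$D_z(j\mid K,y)=\big|Q_z(Y=1\mid X_K=y,X_j=1)-Q_z(Y=1\mid X_K=y,X_j=0)\big|.\tag{4}$$

## IV. ALGORITHM

*Idea:* No data are collected at dose $z$. However, the probability of an event involving few processes is analytic in the dose. We can therefore estimate it by attaching signed weights to the observed doses.

Let $\kappa\ge1$ be the constant of Assumption 2 below, and put

$$u(s)=\frac{(1+s)^\kappa-1}{(1+s)^\kappa+1}.$$

Fix an integer $L$. Write $s\in[0,h)$ as $(l+\vartheta)h/L$, with $l\in\{0,\dots,L-1\}$ and $\vartheta\in[0,1)$. Put $s_k=(k+\vartheta)h/L$ and define

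$$\ell_z(s)=L\prod_{0\le k<L,\ k\ne l}\frac{u(z)-u(s_k)}{u(s)-u(s_k)}.\tag{5}$$

We estimate $Q_z(E)$ by $\hat Q_z(E)=\langle\ell_z(S)\mathbf 1\{E\}\rangle$. Substituting these estimates into (4) gives $\hat D_z$, which we set to $0$ if a denominator vanishes. The algorithm in Fig. 1 runs separately for each node.

```
1: Input: data, target i, virtual doses Z, threshold τ
2: K ← ∅
3: while |K| < d do
4:    Best: maximize D̂_z(j | K, y) over j ∉ K, y ∈ {0,1}^K, z ∈ Z
5:    if the maximum is at most τ then exit the loop
6:    K ← K ∪ {j}
7: end while
8: Output: K
```
Fig. 1: The extrapolated greedy algorithm. It needs no pruning step.

*Pair test:* For single-hit responses we use a second procedure. Put $J=2^d$ and split $[0,h)$ into $2J$ equal bins, numbered from $0$. Let $\hat g(l)$ be the frequency of $Y=1$ among tuples with dose in bin $l$. Let $\hat g_j(l)$ be the same frequency among those tuples that also have $X_j=1$. The test declares that $j\to i$ is **not** an edge exactly when the following linear program in $a\in\mathbb R^J$ is feasible:

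$$\|a\|_1\le R,\qquad \Big|\hat g(l)-\sum_{k=0}^{J-1}a_k\,\hat g_j(l+k)\Big|\le\varepsilon\quad(0\le l<J).\tag{6}$$

Both underlying curves are sums of exponentials in $l$. Conditioning on a non-parent only rescales the terms, whereas conditioning on a parent deletes one.

The parameters of both procedures are given in the proofs.

## V. MAIN RESULTS

### A. Assumptions

Fix $d\ge1$, $\kappa\ge1$, $\lambda\in(0,1/3]$ and $\alpha,\omega,\gamma\in(0,1]$.

*Assumption 1 (at node $i$):* $|\mathrm{pa}(i)|\le d$, and every edge into $i$ from a recorded process has strength at least $\alpha$.

*Assumption 2:* Each $\rho_v(\cdot\,;x)$ extends analytically to the sector $\Sigma=\{s:|\arg(1+s)|<\pi/(2\kappa)\}$, where its modulus is at most $1/\lambda$. Each node has a sensitivity $w_v\in[\omega,1]$ such that

$$\lambda e^{-w_vs}\le\rho_v(s;x)\le\lambda^{-1}e^{-w_vs}\qquad\text{for all }x\text{ and all }s\ge0.\tag{7}$$

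*Assumption 3 (at node $i$):* At least one of the following holds.

- (a) *Noisy Boolean:* $f_i$ takes at most two values.
- (b) *Unate:* in each input, $f_i$ is either always nondecreasing or always nonincreasing.
- (c) *Separated:* $|w(M)-w(M')|\ge\gamma$ for all distinct $M,M'\subseteq\mathrm{pa}(i)$.

Assumption 1 asks that a parent matter in one context. It does not ask for any correlation between parent and child.

Assumption 2 does not prescribe the shape of the responses. Single-hit responses with $b_v\in[\lambda,1]$ satisfy it with $\kappa=1$. Logistic responses with $|\theta_v|\le\Theta$ satisfy it when $\lambda\le1/(1+e^\Theta)$ and $\tan(\pi/(2\kappa))\le1/(2+\Theta)$. To see the bound on $\Sigma$, note that if $w_v\operatorname{Re}s\le1+\Theta$, then $|\operatorname{Im}(w_vs)|\le1$ and $e^{w_vs-\theta_v}$ has positive real part. Otherwise this exponential has modulus at least $e$. In both cases $|\rho_v|\le1$.

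Cases (a) and (b) of Assumption 3 allow all sensitivities to be equal. Case (c) allows any rule. If the sensitivities are independent with densities at most $c_0$, a union bound shows that a node with at most $d$ parents satisfies (c) with probability at least $1-3^dc_0\gamma$.

### B. Theoretical Guarantees

Throughout, $\delta\in(0,1/2)$. The letter $C$ denotes a number that depends only on $h$ and the constants in the hypotheses.

**Theorem V.1.** *Suppose Assumption 2 holds and all processes and doses are recorded. Given a trajectory of length $C\log(p/\delta)$, with probability at least $1-\delta$ the greedy algorithm returns $\mathrm{pa}(i)$ for every node $i$ satisfying Assumptions 1 and 3. Its total running time is $O(Cp^2\log(p/\delta))$.*

*Fix $\lambda,\omega,\kappa$. If only cases (a) and (b) are to be covered, $\log C$ is polynomial in $d$, $\log(1/\alpha)$ and $\log(1/h)$. With case (c) included, it is polynomial in $2^d$, $1/\gamma$ and the same logarithms.*

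The next theorem uses only the time series itself.

**Theorem V.2.** *Suppose Assumptions 1–3 hold at every node, and that on $[0,h]$ every response lies in $[\lambda,1-\lambda]$ and has derivative at most $-\lambda$. Suppose at least $\beta p$ nodes have at most $r$ parents, for known constants $\beta>0$ and $r\le d$. If all processes are recorded but the doses are not, then the graph can be recovered with probability at least $1-\delta$ from $C\log(p/\delta)$ steps, in time $O(C(p^2+p^r)\log^2(p/\delta))$.*

In the third theorem the number of hidden processes and their in-degrees are unrestricted.

**Theorem V.3.** *Suppose Assumption 2 holds, the doses are recorded, and every recorded node satisfies Assumption 1. Suppose also that one of the following is known to hold.*

1. *For every edge $j\to i$ between recorded nodes, $|f_i(\mathbf 1_{\{j\}})-f_i(\mathbf 0)|\ge\alpha$.*
2. *The responses are single-hit and every recorded node satisfies Assumption 3(c).*

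*Then, with probability at least $1-\delta$, all edges between recorded nodes can be recovered from $C\log(p/\delta)$ steps in time $O(Cp^2\log(p/\delta))$. The decision about $j\to i$ uses only the doses and the processes $i$ and $j$. In case 2 it suffices that*

$$n\ge\big(2^d/(\gamma h)\big)^{O(2^d)}\,\lambda^{-O(d)}\,\alpha^{-2}\log(p/\delta).$$

Case 1 includes Ising-type rules whose nonzero couplings are bounded away from zero.

Our lower bounds use the *order-$k$ noisy parity problem*. A sample consists of uniform signs $(\sigma_{a,b})_{a\le k,\,b\le N}$ and a label in $\{\pm1\}$ with conditional mean $\frac12\prod_a\sigma_{a,T_a}$. The task is to find $T_1,\dots,T_k$. Ordinary sparse noisy parity reduces to this version by randomly partitioning the variables, and is conjectured to need time $N^{\Omega(k)}$.

**Theorem V.4.** *Consider single-hit networks with $\lambda=1/4$ and sensitivities in $(0,1]$, and let $q\ge1$.*

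1. *For any sensitivities, there are two networks with recorded nodes $i,j$ and $q$ hidden nodes, such that $j\to i$ has strength at least $1/(4e)$ in the first and is absent in the second. Any test with error at most $1/4$ under both needs*
$$n\ge 2^{1-q}\,(2^q-1)!\,\big/\,(qh)^{2^q-1}.$$
*If two distinct sets of hidden nodes have equal total sensitivity, the networks can be chosen so that the recorded data have the same law.*
2. *Fix $k$ lists of $q$ sensitivities. Suppose either that each list has two distinct subsets with equal sums, or that the dose is instead drawn from a fixed set of fewer than $2^q$ values. Then order-$k$ noisy parity reduces to learning a fully recorded network with $p=kqN+1$ nodes, in-degree at most $kq$, and edge strengths bounded below independently of $N$. The network consists of one target and $N$ copies of each list. The reduction uses $n+1$ samples and $O(pn)$ extra time.*

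Part 1 shows that case 2 of Theorem V.3 needs separation. For $\gamma=2^{-O(d)}$ and fixed $\lambda,\alpha$, it also matches the upper bound: as $d$ grows, the logarithm of the sample size needed to decide one edge is $\Theta(2^d(d+\log(1/h)))$.

Under the parity conjecture, part 2 shows that equal sensitivities leave arbitrary rules $p^{\Omega(d)}$-hard. It also shows that, for arbitrary rules, an exponent independent of $d$ requires $2^{\Omega(d)}$ dose levels.

**Remark V.5.** *Fig. 1 is unchanged if the two values of any process are swapped. In Theorem V.1 the stimulus may therefore excite some processes and inhibit others, without the learner knowing which.*

## VI. EXAMPLES

*Parity.* Let $d$ parentless processes have response $e^{-s}/2$, and let $f_i(x)=\frac12-\frac\alpha2\prod_k(1-2x_k)$. At dose $0$, no proper subset of the parents carries information about $Y$. With $K=\emptyset$, each parent has score $\alpha(1-e^{-z})^{d-1}$, which tends to $\alpha$.

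*A hidden cause.* Take single-hit responses, and suppose $i$ has one parent $k$, which is hidden. Let $j$ be strongly correlated with $k$ through common ancestors. The mean of $Y$ at dose $s$ has the form $A+Be^{-w_ks}$ with $B\neq0$. Conditioning on $X_j=1$ multiplies $B$ by a positive number. If $j$ were itself the only parent, this conditioning would make the curve constant.

## VII. PROOF OF THEOREM V.1

We first show that the weights extrapolate, and then that the scores are estimated accurately. Finally we show that the largest score belongs to a parent.

**Lemma VII.1.** *Let $G$ be analytic on $\Sigma$ with $|G|\le B$. Let $z\ge1$ and $\zeta\ge(1+z)^\kappa$. Then*

$$\big|\mathbb E[\ell_z(S)G(S)]-G(z)\big|\le B\zeta e^{-L/\zeta},\qquad |\ell_z|\le H:=(2^{\kappa+6}/h)^L.$$

*Proof:* The map $u$ sends $\Sigma$ conformally onto the unit disc and is increasing on $[0,\infty)$. Put $F=G\circ u^{-1}$, $u_*=u(z)$ and $u_k=u(s_k)$, so that $0\le u_k\le u_*<1$.

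Given $\vartheta$, the index $l$ is uniform. Hence the conditional mean of $\ell_z(S)G(S)$ is the value at $u_*$ of the Lagrange interpolant of $F$ at $u_0,\dots,u_{L-1}$. By Hermite's formula, the interpolation error is

$$\frac1{2\pi\mathrm i}\oint\frac{F(v)}{v-u_*}\prod_k\frac{u_*-u_k}{v-u_k}\,dv,$$

taken over a circle $|v|=r_0$ with $u_*<r_0<1$. Let $r_0\to1$ and use $(u_*-u_k)/(1-u_k)\le u_*$. The error is at most $Bu_*^L/(1-u_*)$. Since $1-u_*\ge1/\zeta$, the first claim follows by averaging over $\vartheta$.

On $[0,1]$ we have $u'\ge2^{-\kappa-2}$, so $|u_l-u_k|\ge2^{-\kappa-2}|l-k|h/L$. Also $\prod_{k\ne l}|l-k|\ge(L-1)!/2^{L-1}$, and each numerator in (5) is at most $1$. Therefore

$$|\ell_z|\le(2^{\kappa+3}/h)^{L-1}\,L^L/(L-1)!\le H,$$

because $L^L/(L-1)!\le Le^L\le8^L$. ∎

Let $\mathcal Z$ be a finite set of doses $z\ge1$ satisfying $\lambda^{-1}e^{-\omega z}\le1/2$, and let $\bar z=\max\mathcal Z$. By (7), every response at these doses lies in $(0,1/2]$, so $Q_z$ is a probability law. For $\tau\in(0,1]$, set

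$$\eta=\frac{\tau(\lambda e^{-\bar z})^d}{16},\quad B=(3/\lambda)^{2d},\quad \zeta=(1+\bar z)^\kappa,\quad L=\big\lceil\zeta\ln(4B\zeta/\eta)\big\rceil.\tag{8}$$

Call an event *small* if it is $\{X_A=x\}$ or $\{X_A=x,\,Y=1\}$ for a set $A$ of at most $d$ recorded nodes.

**Lemma VII.2.** *Suppose $n\ge64H^2\eta^{-2}\ln\big(4|\mathcal Z|p(2p+1)^d/\delta\big)$. With probability at least $1-\delta$, we have $|\hat Q_z(E)-Q_z(E)|\le\eta/2$ for all recorded targets, all $z\in\mathcal Z$ and all small events $E$. Whenever these errors are at most $\eta$, all scores with $|K|<d$ are estimated within $\tau/2$.*

*Proof:* Let $G(s)$ be the probability of $E$ at dose $s$ when $X^-\sim\mu$. It is a sum, over patterns $x$ on $A\cup\mathrm{pa}(i)$, of a coefficient in $[0,1]$ times

$$\int\prod_k\rho_k^{x_k}(1-\rho_k)^{1-x_k}\,d\mu .$$

Thus $G$ is analytic on $\Sigma$, with $|G|\le(1+2/\lambda)^{2d}\le B$ and $G(z)=Q_z(E)$. Lemma VII.1 bounds the bias by $\eta/4$. There are at most $2|\mathcal Z|p(2p+1)^d$ estimates, so (2) and a union bound limit every sampling error to $\eta/4$.

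Each conditioning event in (4) has probability at least $(\lambda e^{-\bar z})^d$. By (3), errors of at most $\eta$ change each conditional probability by at most $\tau/4$. ∎

We now fix the parameters of Fig. 1. Put $\Lambda=(2/\lambda)^d$. Let $W=3\cdot4^d\gamma^{-1}\ln(2\Lambda^2)$, or $W=0$ if case (c) is not needed. Set

$$z_0=\frac{dW+\ln(20\Lambda^2)}{\omega},\qquad \mathcal Z=\{z_0+kW/4^d:0\le k<4^d\},\qquad \tau=\alpha e^{-dz_0}.$$

These doses meet the conditions stated before (8).

**Lemma VII.3.** *Let $i$ satisfy Assumptions 1 and 3, let $K\subseteq\mathrm{pa}(i)$, and let $\mu$ be arbitrary. If $K=\mathrm{pa}(i)$, all scores vanish. Otherwise there is $m\ge\tau$ such that every score of a non-parent at a dose in $\mathcal Z$ is at most $2m$, while some such score of a parent is at least $7m$.*

*Proof:* The first statement is immediate. Suppose $U=\mathrm{pa}(i)\setminus K$ is nonempty. For $M\subseteq U$, define

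$$\phi_y(M)=f_i(y,\mathbf 1_M)-f_i(y,\mathbf 0),\qquad \psi_M(z)=\max_y|\phi_y(M)|\,e^{-w(M)z},\qquad \Psi(z)=\max_M\psi_M(z).$$

Take $m=\Lambda\Psi(z_0)$. By Assumption 1, some $|\phi_y(M)|$ is at least $\alpha/2$. Since $w(M)\le d$ and $\Lambda\ge2$, we get $m\ge\tau$. For $z\in\mathcal Z$ we also have

$$e^{-dW}\Psi(z_0)\le\Psi(z)\le\Psi(z_0).\tag{9}$$

Under $Q_z$, condition on $X_K=y$ and $X_j=b$. This changes the law of $X^-$. Given $X^-$, however, the nodes of $U\setminus\{j\}$ remain independent and obey (7). So the probability $P_b(M)$ that exactly the nodes of $M\subseteq U\setminus\{j\}$ equal $1$ satisfies

$$\Lambda^{-1}e^{-w(M)z}\le P_b(M)\le2^{-d}\Lambda\,e^{-w(M)z}.\tag{10}$$

Summing over at most $2^d$ sets gives

$$\sum_{M\subseteq U\setminus\{j\}}P_b(M)\,|\phi_y(M)|\le\Lambda\Psi(z).\tag{11}$$

If $j$ is not a parent, both conditional means in (4) are therefore within $\Lambda\Psi(z)$ of $f_i(y,\mathbf 0)$. Its score is at most $2m$.

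If $j\in U$, the same bound holds for $b=0$. For $b=1$, the conditional mean is $f_i(y,\mathbf 0)+T$, where

$$T=\sum_{M\subseteq U,\ j\in M}P_1(M\setminus\{j\})\,\phi_y(M).$$

For a dose $z$ chosen below, take $y$ and $M^*$ attaining $\Psi(z)$, and take any $j\in M^*$. The set $M^*$ is nonempty because $\phi_y(\emptyset)=0$. By (10), the term of $T$ indexed by $M^*$ has absolute value at least $\Psi(z)e^{w_jz}/\Lambda$. We show that the other terms cannot cancel it.

*Case (a).* Take $z=z_0$. For fixed $y$, all nonzero $\phi_y(M)$ are equal. Hence $|T|\ge\Psi(z)e^{w_jz}/\Lambda$.

*Case (b).* Take $z=z_0$ and write

$$\phi_y(M)=\big[\phi_y(M)-\phi_y(M\setminus\{j\})\big]+\phi_y(M\setminus\{j\}).$$

The bracketed differences all have the same sign. Keeping only the one for $M^*$ and using (11), their contribution to $T$ has absolute value at least $\Psi(z)e^{w_jz}/\Lambda-\Lambda\Psi(z)$. By (11) again, the remaining terms contribute at most $\Lambda\Psi(z)$. Hence $|T|\ge\Psi(z)(e^{w_jz}/\Lambda-2\Lambda)$.

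*Case (c).* For distinct sets with $\psi_M,\psi_{M'}\ne0$, the function $\ln(\psi_M/\psi_{M'})$ is affine in $z$, with slope at least $\gamma$ in absolute value. The doses are spaced $3\gamma^{-1}\ln(2\Lambda^2)$ apart. So this function has absolute value at most $\ln(2\Lambda^2)$ at no more than one dose.

There are fewer than $4^d$ pairs of sets. Thus at some $z\in\mathcal Z$ we have $\psi_M(z)\le\Psi(z)/(2\Lambda^2)$ for all $M\ne M^*$. By (10), the other terms of $T$ then total at most $\Psi(z)e^{w_jz}/(2\Lambda)$ in absolute value. Hence $|T|\ge\Psi(z)e^{w_jz}/(2\Lambda)$.

In all three cases,

$$D_z(j\mid K,y)\ge|T|-\Lambda\Psi(z)\ge\Psi(z)\Big(\frac{e^{\omega z_0}}{2\Lambda}-3\Lambda\Big)\ge7\Lambda e^{dW}\Psi(z)\ge7m,$$

where the last step uses (9). ∎

To finish the proof of the theorem, work on the event of Lemma VII.2. While $K$ is a proper subset of $\mathrm{pa}(i)$, Lemma VII.3 shows that the largest estimated score belongs to a parent and exceeds $\tau$. Once $K=\mathrm{pa}(i)$, either $|K|=d$ or every estimated score is at most $\tau/2$, so the algorithm stops.

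Each target needs at most $d$ rounds, and a round costs $O(|\mathcal Z|\,p\,(n+2^d))$. Computing the weights costs $O(|\mathcal Z|Ln)$. The stated bounds on $\log C$ follow from (8) and the formula for $H$. ∎

## VIII. PROOF OF THEOREM V.2

We use a few nodes of low in-degree to measure the dose. Their responses are unknown, so we try every way of reading them and then select among the answers. The selection step does not need the doses.

**Lemma VIII.1.** *Under the hypotheses of Theorem V.2, with $n=C\log(p/\delta)$, the following holds with probability at least $1-\delta/4$. For every node $i$, and every list of sets of size at most $d$ that contains $\mathrm{pa}(i)$, the set $\mathrm{pa}(i)$ can be selected in time $O(Cn)$ per entry.*

*Proof:* Let $\mathcal E(A)=\bar{\mathbb E}(Y-\bar{\mathbb E}[Y\mid X_A])^2$. Then

$$\mathcal E(A)-\mathcal E(\mathrm{pa}(i))=\bar{\mathbb E}\big(f_i-\bar{\mathbb E}[f_i\mid X_A]\big)^2,$$

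which vanishes if $A\supseteq\mathrm{pa}(i)$.

Suppose $j\in\mathrm{pa}(i)\setminus A$. With probability at least $\lambda^{d-1}$, the other parents take values at which $j$ changes $f_i$ by at least $\alpha$. Given $X^-$, $S$ and all other coordinates of $X$, both values of $X_j$ have probability at least $\lambda$. So the difference is at least $\Gamma=\lambda^d\alpha^2/2$.

In terms of the cell probabilities $P(x,b)$ of $(X_A,Y)$,

$$\mathcal E(A)=\sum_x\frac{P(x,0)P(x,1)}{P(x,0)+P(x,1)},$$

which is $1$-Lipschitz in each cell. By (2), all these quantities can be estimated within $\Gamma/5$. Return the smallest listed set whose estimate is within $\Gamma/2$ of the minimum. The true parent set qualifies, and no set that misses a parent does. ∎

Keep the parameters of Section VII. Let $I$ be a set of $k$ nodes, each with at most $r$ parents. Given the past, the average $\bar X_I$ of their current values has mean

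$$\bar\rho(s)=\frac1k\sum_{v\in I}\rho_v\big(s;X^-_{\mathrm{pa}(v)}\big)$$

at dose $s$, and $\bar\rho'\le-\lambda$. For $\xi>0$, define $\hat S$ by minimizing $|\bar\rho(s)-\bar X_I|$ over $[0,h]$ and rounding to a fixed grid in $[0,h)$ of mesh at most $\xi/2$.

If $|\bar X_I-\bar\rho(S)|\le\lambda\xi/4$, then $|\hat S-S|\le\xi$. By Hoeffding's inequality, this condition fails with probability at most $2e^{-k\lambda^2\xi^2/8}$.

Each weight $\ell_z$ is Lipschitz on each of its $L$ subintervals, with a constant $c_1$ independent of $p$. Hence, for every $\mu$,

$$\bar{\mathbb E}\,|\ell_z(\hat S)-\ell_z(S)|\le c_1\xi+2H\Big(\frac{2(L+1)\xi}{h}+2e^{-k\lambda^2\xi^2/8}\Big).$$

Choose the constant $\xi$, and then the constant $k$, so that this is at most $\eta/4$. By (2), with probability at least $1-\delta/4$ the corresponding time averages are at most $\eta/2$ for all $z\in\mathcal Z$.

Apply Lemma VII.2 with failure probability $\delta/4$. After $S$ is replaced by $\hat S$, every estimate is still within $\eta$ of its target. So Fig. 1, run with $\hat S$, returns all parent sets.

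The decoder $\hat S$ maps the at most $(r+1)k$ bits $X_I$ and $(X^-_{\mathrm{pa}(v)})_{v\in I}$ to a fixed finite grid. The number of such maps is a constant. The learner proceeds as follows.

1. Draw $\lceil(2/\beta)^k\ln(4/\delta)\rceil$ uniformly random sets $I$ of size $k$.
2. For each sampled node, apply the selection rule of Lemma VIII.1 to all sets of size at most $r$.
3. For each $I$, run Fig. 1 with every decoder based on $I$ and its estimated parents.
4. For each target, apply the selection rule to the resulting list.

If $\beta p\ge2k$, each draw consists of nodes with at most $r$ parents with probability at least $(\beta/2)^k$. Some draw does so with probability at least $1-\delta/4$. The first such draw is independent of the data, so the analysis above applies to it. Step 2 finds its parents, step 3 tries its correct decoder, and step 4 returns the true graph.

Each draw costs $O(C(p^2+p^r)n)$, which gives the stated time. If $\beta p<2k$, then $p$ is bounded, and we apply Lemma VIII.1 directly to all sets of size at most $d$. ∎

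## IX. PROOF OF THEOREM V.3

*Case 1.* Take $K=\emptyset$ and $z=\omega^{-1}\ln(10d/(\lambda\alpha))$. Under $Q_z$, condition on either value of $X_j$. By (7), the probability that some parent other than $j$ equals $1$ is at most $\alpha/10$, whether or not that parent is recorded.

Thus the score of $j$ is at most $\alpha/5$ if it is not a parent, and at least $4\alpha/5$ if it is. Lemma VII.2 with $\mathcal Z=\{z\}$ and $\tau=\alpha/2$ estimates the score within $\alpha/4$. Comparing the estimate with $\alpha/2$ decides the edge.

*Case 2.* We use the test (6) with

$$V=\Big(\frac{8J}{\gamma h}\Big)^J,\qquad R=\frac{2JV}{\lambda},\qquad \varepsilon=\frac{\alpha(\lambda/4)^d}{3V}.$$

Let $\Delta=h/(2J)$ and write $S=l\Delta+S'$. The remainder $S'$ is uniform on $[0,\Delta)$ and independent of the bin $l$. For each set $M$, put

$$c_M=e^{-\Delta w(M)},\qquad m_M=\bar{\mathbb E}\prod_{v\in M}b_v\big(X^-_{\mathrm{pa}(v)}\big)e^{-w_vS'}.$$

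Every factor in this product lies in $[\lambda/2,1]$. By (1), $\bar{\mathbb E}[X^M\mid l]=m_Mc_M^l$.

Expand the rule as $f_i(x)=\sum_{M\subseteq\mathrm{pa}(i)}F_Mx^M$. The two curves estimated by the test are then

$$g(l)=\sum_MF_M\,m_M\,c_M^l,\qquad g_j(l)=\sum_MF_M\,\frac{m_{M\cup\{j\}}}{m_{\{j\}}}\,c_{M\setminus\{j\}}^l.\tag{12}$$

Since $d\Delta\le1/4$, separation gives $|c_M-c_{M'}|\ge\gamma\Delta/2$ for distinct subsets of $\mathrm{pa}(i)$. The Lagrange polynomial

$$\mathcal L_M(c)=\prod_{M'\subseteq\mathrm{pa}(i),\ M'\ne M}\frac{c-c_{M'}}{c_M-c_{M'}}$$

therefore has degree less than $J$, and its coefficients have $\ell_1$-norm at most $V$.

Suppose $j$ is not a parent. Then the term of $g_j$ indexed by $M$ is the corresponding term of $g$ multiplied by

$$r_M=\frac{m_{M\cup\{j\}}}{m_M\,m_{\{j\}}}\ge\lambda/2.$$

Let $a$ be the coefficient vector of $\sum_M\mathcal L_M/r_M$. This polynomial equals $1/r_M$ at $c_M$. Hence $\|a\|_1\le R$, and $\sum_ka_kg_j(l+k)=g(l)$ for $0\le l<J$.

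Suppose instead that $j$ is a parent. By Assumption 1, some $M$ containing $j$ has $|F_M|\ge\alpha2^{-d}$. No exponential in $g_j$ has base $c_M$, because all its bases are indexed by sets that omit $j$. Let $e_0,\dots,e_{J-1}$ be the coefficients of $\mathcal L_M$. For every vector $a$, (12) gives

$$\sum_{l=0}^{J-1}e_l\Big(g(l)-\sum_ka_kg_j(l+k)\Big)=F_M\,m_M.$$

The right side has absolute value at least $\alpha(\lambda/4)^d$. So some residual has absolute value at least $3\varepsilon$.

The test is therefore correct if every value of $g$ and $g_j$ is estimated within $\varepsilon/(1+R)$. Each conditioning event has probability at least $\lambda/(4J)$. By (3), it suffices to estimate $O(Jp^2)$ frequencies within $\varepsilon\lambda/(16J(1+R))$. Inequality (2) now gives the stated sample size. Each pair needs one pass over the data and one linear program of size independent of $p$. ∎

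## X. PROOF OF THEOREM V.4

Consider a block of $q$ parentless nodes with $b_v=1/2$, and let $P_s$ be its law at dose $s$. A function $g(x)=\sum_Mg_Mx^M$ on the block has mean

$$\bar g(s)=\sum_Mg_M\,2^{-|M|}\,e^{-w(M)s}.\tag{13}$$

Call $g$ *blind* if $\max|g|=1$ and $\bar g$ vanishes at every dose that can occur. A blind function is nonconstant.

If $w(M)=w(M')$ for distinct sets, a multiple of $2^{|M|}x^M-2^{|M'|}x^{M'}$ is blind. If fewer than $2^q$ doses can occur, a blind function exists by counting dimensions.

*Part 1.* Let the hidden nodes form such a block, let $j$ be parentless with $b_j=1/2$, and start from $X^0=\mathbf 0$. For a function $g$ of the hidden block with $\max|g|=1$, put $b_i=\frac12+\frac14g\,x_j$ in the first network and $b_i=\frac12$ in the second. In the first network the edge $j\to i$ has strength $\frac14\mathbb Ee^{-w_iS}\ge1/(4e)$.

Given the recorded history through time $t\ge1$, the hidden block has law $P_{S^t}$. So the two conditional laws of the next recorded step differ in total variation by at most $\frac14\sup|\bar g|$. The two laws of the whole record differ by at most $\frac n4\sup|\bar g|$. They coincide when $g$ is blind.

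For general sensitivities, put $N_0=2^q-1$. By counting dimensions, we can choose $g$ so that the derivatives of $\bar g$ of orders $0,\dots,N_0-1$ vanish at $0$. Möbius inversion gives $|g_M|\le2^{|M|}$. By (13) and Taylor's theorem,

$$\sup_{[0,h]}|\bar g|\le2^q(qh)^{N_0}/N_0!.$$

A test with error at most $1/4$ under both networks needs total variation at least $1/2$. This gives the stated bound on $n$.

*Part 2.* Choose a blind function $g_a$ for each list $a\le k$. Create $N$ blocks for each list, and one target node $i$.

At each time $t\ge0$, draw a dose $s$ and take a fresh parity sample. Draw the blocks independently, giving block $(a,b)$ the law

$$P_s(x)\big(1+\sigma_{a,b}\,g_a(x)\big).$$

This is a probability law because $g_a$ is blind. Set $X_i^{t+1}=1$ exactly when the label at time $t$ is $+1$ and an independent coin of probability $e^{-w_iS^{t+1}}$ succeeds. The initial value $X_i^0$ is arbitrary.

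After averaging over the signs, the blocks are independent with laws $P_s$. Given the blocks, the signs are independent, and $\sigma_{a,b}$ has mean $g_a(x_{a,b})$. The simulated trajectory therefore has exactly the law of a single-hit network with

$$b_i(x)=\frac12+\frac14\prod_{a=1}^kg_a(x_{a,T_a}).$$

Each $g_a$ is nonconstant, so the parents of $i$ meet every block $(a,T_a)$ and no other block. Their strengths do not depend on $N$. Recovering them reveals $T_1,\dots,T_k$. ∎
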